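# Quantile-Regret Minimisation in Games with Many Players and Infinitely Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-regret allows a learner to face infinitely many arms without assuming anything about how they are related. We ask whether this remains possible when its rewards depend on the choices of other learners. We consider $m$-player games with arbitrary bounded payoffs, in which each player reaches its arms only by sampling and observes only its own noisy reward. The classical route to such results is closed: against sufficiently many arbitrary opponents, every algorithm has linear quantile-regret.

Our main contribution is an algorithm that succeeds when all players run it. They need no communication and no shared randomness. After $T$ rounds, the regret of *every* player against its top $\rho$-quantile is at most $T^{3/4}\rho^{-1/4}$, up to factors polylogarithmic in $m$ and $T$. We prove a matching lower bound, which holds even for two centrally controlled players in a zero-sum game. Consequently, in every game, play approaches a quantile version of coarse correlated equilibrium. The number of rounds needed is independent of the sets of arms and polylogarithmic in the number of players.

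## 1 INTRODUCTION

A central reason to minimise regret is what happens when many agents do so together. In a finite game, each player can run a bandit algorithm on its own rewards and incur regret of order $\sqrt T$ (Auer et al., 2002). The empirical distribution of play then approaches equilibrium, however many players there are.

Often the agents have far more options than they could try. Examples include advertisers choosing layouts for a common audience, and firms choosing product designs. For a single agent, Roy Chaudhuri and Kalyanakrishnan (2018) showed that no structure on the options is needed. An agent that can sample arms can compete with the top $\rho$-quantile of the sampling distribution, at a regret of $\tilde\Theta(\sqrt{T/\rho})$.

In games, some such relaxation is unavoidable. Suppose two players name integers, and the larger integer wins. However they play, their conventional regrets add up to $T$. We show that quantile-regret, in contrast, can be minimised in every game, and we determine the optimal rate up to logarithmic factors.

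**Problem Definition.** There are $m$ players. Player $i$ has a set of arms $\mathcal A_i$, a sampling distribution $P_i$ on $\mathcal A_i$, and a measurable payoff function $u_i:\prod_j\mathcal A_j\to[0,1]$. Nothing else is assumed about the game.

A player may draw arms from $P_i$ and pull any arm it has drawn. Arms carry no side information, so a player can learn about an arm only by pulling it. In round $t$, the players simultaneously pull arms $x_t=(x_{1,t},\dots,x_{m,t})$. A reward vector in $[0,1]^m$ is then drawn from a distribution that depends only on $x_t$ and has mean $(u_i(x_t))_i$. Each player sees only its own reward.

For a bounded function $F$ on $\mathcal A_i$, let
$$Q_\rho(F)=\sup\{y: P_i\{F\ge y\}\ge\rho\}.$$
The *quantile-regret* of player $i$ after $T$ rounds is the random variable
$$R_{i,T}(\rho)=Q_\rho\Big(\sum_{t=1}^T u_i(\cdot,x_{-i,t})\Big)-\sum_{t=1}^T u_i(x_t).\tag{1}$$
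For $m=1$, its expectation is the $\rho$-regret of Roy Chaudhuri and Kalyanakrishnan (2018).

**Contributions.**

1. In Section 3.1, we present the algorithm LANES. If all players run it, then with high probability they all have $R_{i,T}(\rho)\le T^{3/4}\rho^{-1/4}\,\mathrm{polylog}(mT)$. We also show that no method can improve on $T^{3/4}\rho^{-1/4}$. Thus a second player changes the exponent of $T$ from $1/2$ to $3/4$, while further players cost only logarithmic factors.
2. In Section 3.2, we remove the need to know $\rho$ and $T$.
3. In Section 3.3, we derive consequences for equilibria and for conventional regret.

## 2 RELATED WORK

**1. Quantile benchmarks.** Quantile-regret with full information was introduced by Chaudhuri et al. (2009), and its minimax rate was established by Negrea et al. (2021). The bandit algorithms of Roy Chaudhuri and Kalyanakrishnan (2018) run a finite-armed method on a random sample of arms, as do those of Wang et al. (2008). Zhu and Nowak (2020) determine the price of not knowing the fraction of good arms. These bandit analyses rely on the set of good arms being fixed before the sample is drawn. In a game, the other players react to the sample, and so change which arms are good.

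**2. Learning in large games.** Guarantees for infinite sets of arms usually rest on structure. Examples are compactness and continuity (Stoltz and Lugosi, 2007), concavity (Bravo et al., 2018), and bounded combinatorial dimension (Daskalakis and Golowich, 2022; Assos et al., 2023). With two arms per player, Goldberg and Roth (2016) find approximate correlated equilibria using a number of payoff queries logarithmic in $m$.

**3. Equilibria with restricted deviations.** The closest work is that of Daskalakis et al. (2024) on smooth Nash equilibria, in which deviations must have bounded density. For a fixed number of players, they use subsampling to find such an equilibrium with a number of queries independent of the number of arms. Their solution concept is stronger than ours, but their method is centralised and its cost grows exponentially with $m$. We know of no earlier tight bound on (1) for $m\ge2$, and of no sub-linear bound that is polylogarithmic in $m$.

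**4. Techniques.** We borrow several tools.

- Sparse approximation of mixed strategies is due to Althöfer (1994) and Lipton and Young (1994).
- Our counting argument descends from sample compression (Littlestone and Warmuth, 1986) and from description-length bounds in adaptive data analysis (Dwork et al., 2015).
- Our inner learner combines implicit exploration (Neu, 2015) with fixed share (Herbster and Warmuth, 1998).
- Lemma 3.3 is a weighted form of the read-$k$ bound of Gavinsky et al. (2015).

The new ingredient is a mechanism by which players, without communicating, sort themselves into groups between which little information can pass.

## 3 MINIMISING QUANTILE-REGRET

In finite games, one designs an algorithm that works against any opponents and gives it to every player. This cannot be done here.

**Proposition 3.1.** *Let $\rho\le1/4$ and $m=2T+1$. There is a game, and a behaviour of players $2,\dots,m$, against which every algorithm for player 1 has $\mathbb E R_{1,T}(\rho)\ge T/2$.*

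*Proof.* An arm of player 1 is a pair $(f,j)$, where $f\sim\mathrm{Bernoulli}(2\rho)$ and the label $j$ is independent and uniform on $[2T]$. The other players have arms $\{0,1\}$, and $u_1=f\cdot(1-x_{j+1})$. Player $j+1$ pulls 1 exactly when player 1 has pulled label $j$ in an earlier round.

Player 1 earns only on the first pull of an arm, so its expected total is at most $2\rho T\le T/2$. At least half the labels are never pulled. Hence arms of mass at least $\rho$ would have earned $T$. □

We first describe our approach informally. Let every player sample $n$ arms and minimise regret on its sample. This suffices unless the others come to behave in a way that favours a $\rho$-fraction of its arms over its whole sample. Arranging that takes about $\rho n$ bits of information about the sample.

The average play is summarised, to accuracy $K^{-1/2}$, by $K$ joint actions. These take $mK\log n$ bits to name. So if $n$ is somewhat larger than $K/\rho$, at most half the players can be harmed. The difficulty is that the bits of a large crowd may all be spent against a few players.

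We therefore arrange the players in *lanes*, which take turns to learn. While one lane learns, every other player repeats a single arm and ignores its rewards. A lane then reveals only $K$ joint actions to the rest, and the count above applies within each lane. Each player checks for harm by testing arms to which nobody has yet reacted. If it finds harm, it moves to the next lane. The lanes halve in size, so $O(\log m)$ of them suffice.

Ignoring logarithms, we have $T\approx Kn\approx K^2/\rho$, and the regret is $T/\sqrt K$.

### 3.1 With quantile fraction specified

The players share a clock and the inputs $m,T,\rho,\delta$. An upper bound on $m$ would serve equally well. Set
$$\Lambda=3\ln\frac{10mT}{\delta},\quad L=\lfloor\log_2m\rfloor+1,\quad \kappa=\frac{\rho}{16L\log_2T},\quad s=\Big\lceil\frac{30\Lambda}{\kappa}\Big\rceil .$$
Let $d$ be the largest non-negative integer with $4^d(d+2)Ls\le T$, and set
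$$K=2^d,\quad n=\Big\lfloor\frac{T}{KL(d+2)}\Big\rfloor,\quad \gamma=\frac sn,\quad \eta=\frac1{\sqrt K},\quad w=\Lambda\sqrt K .$$
Then $n\ge Ks$ and $\gamma\le1/K$. If no such $d$ exists, or if $K<\Lambda^2$, the players act arbitrarily.

Time is divided into $K$ *epochs*. A *window* is a dyadic interval of epochs. There are fewer than $2K$ windows, and each epoch lies in $d+1$ of them.

In each epoch, each of the $L$ lanes owns one *training slot*, and one *audit slot* for each window containing that epoch. A slot has $n$ rounds, so an epoch has $W=L(d+2)n$ rounds. The slots follow a fixed order. Fewer than $W$ rounds are left over at the end, and these are played arbitrarily.

For each lane $\ell$, player $i$ has a *sample* $S_{i,\ell}(1),\dots,S_{i,\ell}(n)$. For each lane $\ell$ and window $I$, it has a *panel* $B_{i,\ell,I}$ of $s$ arms. All these arms are independent draws from $P_i$. The interval of epochs that a player spends in one lane is called a *stay*.

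---

**Algorithm 1** LANES (with quantile fraction specified), as run by player $i$

**Require:** $m,T,\rho,\delta$. Start in lane $\ell=1$, with $p$ uniform on $[n]$.

**for** epoch $k=1,\dots,K$ **do**

1. Let $\sigma_{i,k}$ be the following distribution: with probability $\gamma$, draw a new arm from $P_i$; otherwise draw $c\sim p$ and take $S_{i,\ell}(c)$.
2. Draw one *held arm* $h_{i,k}\sim\sigma_{i,k}$. Pull it throughout every slot of every other lane, and discard the rewards.
3. In the training slot of lane $\ell$, pull $n$ independent draws from $\sigma_{i,k}$. Let $\bar r_k$ be the average reward. Let $Y(c)$ be the sum of $1-\text{reward}$ over the rounds in which index $c$ was drawn.
4. In the audit slot of lane $\ell$ for window $I$, assign the arms of $B_{i,\ell,I}$ to $s$ distinct rounds uniformly at random. Record the reward $r_k(b)$ of each panel arm $b$. In the other rounds, pull $S_{i,\ell}(c)$ with $c\sim p$ and discard the reward.
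5. At the end of the epoch, put $\hat g_k(c)=Y(c)/(np(c)+\eta)$ and update
$$p(c)\leftarrow\Big(1-\frac1K\Big)\frac{p(c)e^{-\eta\hat g_k(c)}}{\sum_{c'}p(c')e^{-\eta\hat g_k(c')}}+\frac1{Kn}.$$
6. For each window $I$ that ends at $k$ and lies within the current stay, compute $\hat D_I(b)=\sum_{k'\in I}(r_{k'}(b)-\bar r_{k'})$ for $b\in B_{i,\ell,I}$. Raise an *alarm* if at least $2\kappa s$ of these values exceed $9w$.
7. If there was an alarm and $\ell<L$, move to lane $\ell+1$ and reset $p$ to uniform.

**end for**

---

**Theorem 3.2.** [Upper bound] *There is an absolute constant $C$ with the following property. Take any game, any $T\ge2$, and any $\rho,\delta\in(0,1)$. If all players run* LANES*, then with probability at least $1-\delta$, for every player $i$ and every $t\le T$,*
$$R_{i,t}(\rho)\le C\,T^{3/4}\rho^{-1/4}\ln^5(2mT/\delta).$$

The proof uses four lemmas, in which we assume $K\ge\Lambda^2$. Note that $\Lambda\ge8$, $1/\kappa\le T$ and $2KLn\le T$.

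Let $\sigma_k=\bigotimes_j\sigma_{j,k}$. For a player $i$, whose index we suppress, define
$$G_k(a)=\mathbb E_{x\sim\sigma_k}u_i(a,x_{-i}),\qquad v_k=\mathbb E_{x\sim\sigma_k}u_i(x).$$
For a set $I$ of epochs, define
$$D_I(a)=\sum_{k\in I}(G_k(a)-v_k),\qquad H_I(a)=\sum_{k\in I}u_i(a,h_{-i,k}).$$
Let $\mathcal F_k$ be generated by all samples, all panels, and everything that happens before epoch $k$. We use two properties of the algorithm.

**(P1)** Given $\mathcal F_k$, the held arms of epoch $k$ have joint law $\sigma_k$, and so does each round of a training slot. Each round of an audit slot has a product law $\tilde\sigma$. This law is obtained from $\sigma_k$ by replacing $P_j$ with the uniform distribution on the relevant panel, for each player $j$ in the lane that owns the slot.

**(P2)** For fixed $\ell$ and $I$, the panels $(B_{j,\ell,I})_j$ are independent of all the players' lanes and strategies $\sigma_{j,k}$ in the epochs $k\in I$. Indeed, these panels are pulled only in their own audit slots, and nobody uses a reward from those slots until $I$ has ended.

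Every member of a lane pulls the same few panel arms repeatedly. We first show that this barely changes the game, however large the lane is.

**Lemma 3.3.** *Fix an audit slot of epoch $k$, and condition on the lanes and strategies of that epoch. For any fixed measurable function $F$ from joint actions to $[0,1]$,*
$$\Pr\big\{|\mathbb E_{\tilde\sigma}F-\mathbb E_{\sigma_k}F|>K^{-1/2}\big\}\le2e^{-2\Lambda}.$$
*The same holds for $F(x)=u_i(b,x_{-i})$, where $b$ is a given arm of player $i$'s panel for that slot.*

*Proof.* By (P2), the panel arms are still independent draws from their sampling distributions.

A draw from $\tilde\sigma$ uses a random set $J$ of panel positions, at most one per player. Each position belongs to $J$ with probability at most $\gamma/s=1/n$. Thus
$$\mathbb E_{\tilde\sigma}F=\sum_J\Pr\{J\}F_J,$$
where $F_J\in[0,1]$ depends only on the arms at the positions in $J$. The mean of this sum over the panels is $\mathbb E_{\sigma_k}F$.

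We use the inequality of Finner (1992). Suppose each $Y_J\ge0$ depends only on the coordinates in $J$ of a family of independent variables. Suppose also that weights $\alpha_J\ge0$ satisfy $\sum_{J\ni e}\alpha_J\le1$ for every coordinate $e$. Then $\mathbb E\prod_JY_J^{\alpha_J}\le\prod_J(\mathbb EY_J)^{\alpha_J}$.

Take $\alpha_J=n\Pr\{J\}$ and $Y_J=\exp(\theta(F_J-\mathbb EF_J)/n)$. Hoeffding's lemma gives $\mathbb EY_J\le e^{\theta^2/(8n^2)}$, and $\sum_J\alpha_J=n$. Therefore
$$\mathbb E\exp\big(\theta(\mathbb E_{\tilde\sigma}F-\mathbb E_{\sigma_k}F)\big)\le e^{\theta^2/(8n)}\quad\text{for all real }\theta.$$
The probability in question is thus at most $2e^{-2n/K}\le2e^{-2\Lambda}$.

For the last claim, condition on player $i$'s panel as well, and note that $F$ ignores coordinate $i$. □

**Lemma 3.4.** *With probability at least $1-\delta/3$, the following hold for every player $i$, lane $\ell$, window $I$ and epoch $k$.*

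*(a) If $I$ lies within the stay of $i$ in lane $\ell$, then $|\hat D_I(b)-D_I(b)|\le w$ for all $b\in B_{i,\ell,I}$.*

*(b) We have $|H_I(a)-\sum_{k'\in I}G_{k'}(a)|\le w$ for all $a$ in the sample $S_{i,\ell}$, and for all $a$ outside a set of $P_i$-mass at most $\kappa/2$.*

*(c) Let $y\in\{8w,10w\}$. If $P_i\{D_I>y\}\ge4\kappa$, then at least $2\kappa s$ arms of $B_{i,\ell,I}$ have $D_I>y$. If $P_i\{D_I>y\}\le\kappa$, then fewer than $2\kappa s$ do.*

*(d) For all $a$ outside a set of $P_i$-mass at most $\kappa/2$,*
$$\sum_{t\le kW}\big(u_i(a,x_{-i,t})-u_i(x_t)\big)\le W\big(D_{[1,k]}(a)+w\big).$$

*Proof.* Consider a sum of at most $K$ variables in $[0,1]$, one per epoch. By the Azuma–Hoeffding inequality, it is within $\sqrt{K\Lambda}$ of the sum of its $\mathcal F_k$-conditional means, except with probability $2e^{-2\Lambda}$. We may restrict such a sum to the epochs in which $i$ is in lane $\ell$, since this event is $\mathcal F_k$-measurable.

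For (a), apply this to $r_k(b)$ and to $\bar r_k$. By (P1), their conditional means are $\mathbb E_{\tilde\sigma}u_i(b,x_{-i})$ and $v_k$. By Lemma 3.3, the first is within $K^{-1/2}$ of $G_k(b)$. The total error is at most $2\sqrt{K\Lambda}+\sqrt K\le w$.

For (b), apply it to $u_i(a,h_{-i,k})$, whose conditional mean is $G_k(a)$. Here $a$ is either a fixed arm or an arm of the sample.

For (d), fix $a$, and apply it to the averages of $u_i(a,x_{-i,t})$ and of $u_i(x_t)$ over an epoch. By (P1) and Lemma 3.3, their conditional means are within $K^{-1/2}$ of $G_k(a)$ and $v_k$. The total error is at most $2\sqrt{K\Lambda}+2\sqrt K\le w$.

For a single arm, each of these claims fails with probability at most $4Te^{-2\Lambda}\le e^{-\Lambda}$. By Fubini's theorem and Markov's inequality, the set of fixed arms for which a claim fails has mass above $\kappa/2$ with probability at most $8Te^{-2\Lambda}/\kappa\le e^{-\Lambda}$.

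For (c), the function $D_I$ is independent of $B_{i,\ell,I}$ by (P2). Chernoff bounds give a failure probability of at most $e^{-\kappa s/3}\le e^{-\Lambda}$.

There are at most $5mT$ claims in all, and $5mTe^{-\Lambda}\le\delta/3$. □

Next we show that each player does well against its own sample.

**Lemma 3.5.** *With probability at least $1-\delta/3$, the following holds for every player $i$, lane $\ell$, and window $I$ within the stay of $i$ in lane $\ell$:*
$$\max_cD_I(S_{i,\ell}(c))\le6w.$$

*Proof.* Write $S=S_{i,\ell}$, and let $p_k$ be the weights used in epoch $k$. As before, martingale sums are restricted to the epochs spent in lane $\ell$.

Given $\mathcal F_k$ and the held arms of epoch $k$, the rounds of the training slot are i.i.d. Let $g_k(c)$ be the conditional mean of $1-u_i(S(c),x_{-i,t})$ in such a round. Then $\mathbb E[g_k(c)\mid\mathcal F_k]=1-G_k(S(c))$.

*The estimates are not too large.* The inequality $e^{z/(1+z)}\le1+z$ gives, for $y\in[0,1]$,
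$$\exp\Big(\frac{\eta y}{np_k(c)+\eta}\Big)\le1+\frac{\eta y}{np_k(c)}.$$
Index $c$ is drawn with probability at most $p_k(c)$ in each round. So $e^{\eta\hat g_k(c)}$ has conditional mean at most $(1+\eta g_k(c)/n)^n\le e^{\eta g_k(c)}$. Markov's inequality, followed by the Azuma–Hoeffding inequality, gives
$$\sum_{k\in I}\hat g_k(c)\le\sum_{k\in I}g_k(c)+w\le\sum_{k\in I}\big(1-G_k(S(c))\big)+2w.\tag{2}$$
Each step fails with probability at most $e^{-\Lambda}$.

*The player's own loss is nearly captured.* We have $\langle p_k,\hat g_k\rangle\in[0,1]$. Its mean given $\mathcal F_k$ is
$$(1-\gamma)\sum_cp_k(c)\frac{np_k(c)}{np_k(c)+\eta}\big(1-G_k(S(c))\big)\ \ge\ 1-v_k-\gamma-\eta.$$
Since $K(\gamma+\eta)+\sqrt{K\Lambda}\le w$, we get, except with probability $e^{-\Lambda}$,
$$\sum_{k\in I}(1-v_k)\le\sum_{k\in I}\langle p_k,\hat g_k\rangle+w.\tag{3}$$

*The update has small regret.* By a Chernoff bound, index $c$ is drawn at most $2np_k(c)+\Lambda$ times in the training slot, except with probability $e^{-\Lambda}$. In that case $p_k(c)\hat g_k(c)\le2p_k(c)+\Lambda/n$. Using the first inequality of (2) and $w\le K$, we obtain
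$$\sum_{k\in I}\langle p_k,\hat g_k^2\rangle\le2K+\Lambda(K+w)\le3\Lambda K.$$
Let $p_{k+1}$ denote the weights after step 5, before any reset. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\ln\frac{p_{k+1}(c)}{p_k(c)}\ge\ln\Big(1-\frac1K\Big)-\eta\hat g_k(c)+\eta\langle p_k,\hat g_k\rangle-\frac{\eta^2}2\langle p_k,\hat g_k^2\rangle.$$
All weights lie in $[1/(Kn),1]$, so summing over $I$ gives
$$\sum_{k\in I}\big(\langle p_k,\hat g_k\rangle-\hat g_k(c)\big)\le\frac{\ln(Kn)+2}{\eta}+\frac32\eta\Lambda K\le3w.\tag{4}$$

Adding (2), (3) and (4) proves the bound. We have excluded at most $4mT$ events, each of probability at most $e^{-\Lambda}$. □

We come to the main step. Say that player $i$ is *singled out* in lane $\ell$ if it enters that lane and, for some window $I$,
$$P_i\Big\{a:H_I(a)>\max_cH_I(S_{i,\ell}(c))\Big\}\ge\kappa/2.$$

**Lemma 3.6.** *With probability at least $1-\delta/3$, in every lane, at most half of the players who enter it are singled out there.*

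*Proof.* Fix a lane $\ell$. Let $M$ players enter it, of whom $V$ are singled out.

Represent the rewards of each round as a function of the joint action and an independent noise variable. Give each player separate coins for each lane and epoch. Let $y_{i,k}\sim P_i$ be the arm that player $i$ holds in epoch $k$ if step 2 calls for a new arm. Let $\omega$ consist of:

- all the arms $y_{i,k}$;
- the samples, panels, coins and new training arms of the other lanes;
- the noise variables in the slots of the other lanes.

Then $\omega$ is independent of the samples of lane $\ell$.

*What the lane reveals.* For a player $i$ who enters lane $\ell$, define its *record* to be $(c_1,\dots,c_K,e)$, where $e$ is the last epoch of its stay. If epoch $k$ is in the stay and the held arm was drawn from the sample, then $c_k\in[n]$ is its index. Otherwise $c_k=0$. There are $N=K(n+1)^K$ possible records.

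Given any table $Z$ of $m$ records, one per player, define a *simulated run* as follows. The slots of lane $\ell$ are skipped. While player $i$ is in lane $\ell$, it holds $S_{i,\ell}(c_k)$ in epoch $k$, or $y_{i,k}$ if $c_k=0$. If $\ell<L$ and the player is in the lane during epoch $e$, it moves on after that epoch. Players in other lanes follow the algorithm, using $\omega$.

This is well defined, for two reasons. Players in other lanes use no rewards from the slots of lane $\ell$. And a player leaving lane $\ell$ uses nothing that it learned there. The simulated run determines all lanes and all held arms. It depends on the samples of lane $\ell$ only through the entries named in $Z$, of which there are at most $K$ per player.

*A random table singles out almost nobody.* Let $Z$ be uniformly random and independent of everything else. Let $M'$ and $V'$ be the counterparts of $M$ and $V$ in the simulated run.

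Condition on $\omega$, on $Z$, and on the named entries. This fixes the set of entrants and all the functions $H_I$. Each player still has at least $n-K$ unnamed entries, which are independent draws from $P_i$.

For a fixed function $H$, an arm $a\sim P_i$ satisfies $P_i\{H>H(a)\}<\kappa/2$ with probability at least $\kappa/2$. If a player is singled out, then for some window none of its unnamed entries has this property. These latter events are independent across players. Each has probability at most $e^{-\lambda}$, where
$$\lambda=\kappa(n-K)/2-\ln(2K)>0.$$
The conditional mean of $e^{\lambda V'}$ is therefore at most $2^{M'}$, and so $\mathbb E[2^{-M'}e^{\lambda V'}]\le1$.

*Comparison with the real run.* Given all the randomness of the real run, $Z$ agrees with the true records of all $M$ entrants with probability $N^{-M}$. When it does, induction over the epochs shows that the two runs have the same lanes and held arms. In that case $M'=M$ and $V'=V$. Hence
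$$\mathbb E\big[(2N)^{-M}e^{\lambda V}\big]\le1.$$
By Markov's inequality, $\lambda V\le M\ln(2N)+\Lambda$, except with probability $e^{-\Lambda}$.

Now $\ln(2N)\le(K+1)\Lambda$. Also $\kappa n\ge30K\Lambda$, so $\lambda\ge\kappa n/4-\Lambda\ge2(K+2)\Lambda$. It follows that $V\le M/2$, the case $M=0$ being trivial. A union bound over the $L$ lanes completes the proof. □

*Proof of Theorem 3.2.* We have $L,\log_2T=O(\Lambda)$ and $s=O(\Lambda^3/\rho)$. If $d$ exists, its maximality gives
$$K^2>\frac{T}{4(d+3)Ls}=\Omega(\rho T/\Lambda^5).\tag{5}$$
If $d$ does not exist, or if $K<\Lambda^2$, then $\rho T=O(\Lambda^9)$. The claimed bound then exceeds $T$ when $C$ is large enough. Otherwise, assume the conclusions of Lemmas 3.4–3.6.

*A player who raises an alarm is singled out.* Suppose window $I$ causes an alarm. By Lemma 3.4(a), at least $2\kappa s$ panel arms have $D_I>8w$. By part (c), $P_i\{D_I>8w\}>\kappa$. By part (b), arms of mass at least $\kappa/2$ have
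$$H_I>\sum_{k\in I}v_k+7w.$$
By Lemma 3.5 and part (b), no arm of the sample satisfies this inequality. So the player is singled out.

By Lemma 3.6, at most $m/2^{\ell-1}$ players therefore enter lane $\ell$. At most one player enters lane $L$, and by the same lemma it is not singled out there. Thus every alarm ends a stay.

*A window without an alarm has small regret.* Suppose $I$ lies within a stay and causes no alarm. By Lemma 3.4(a), fewer than $2\kappa s$ panel arms have $D_I>10w$. By part (c),
$$P_i\{D_I>10w\}<4\kappa.\tag{6}$$

*Summing over windows.* Fix a player and a time $t$, and let $k$ be the number of epochs completed by then. The interval $[1,k]$ splits into at most $L$ pieces, one per stay. Remove the last epoch of each piece. What remains of the piece is a disjoint union of at most $2(d+1)$ windows, each satisfying (6). Consequently,
$$D_{[1,k]}\le L+20L(d+1)w$$
outside a set of mass at most $8L(d+1)\kappa\le\rho/2$.

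Now apply Lemma 3.4(d), and charge 1 for each of the at most $W$ remaining rounds. The exceptional sets have total mass less than $\rho$. Since $W\le T/K$,
$$R_{i,t}(\rho)\le23L(d+1)wW=O\big(\Lambda^3T/\sqrt K\big).$$
By (5), this is $O(T^{3/4}\rho^{-1/4}\Lambda^{17/4})$. □

We next show that both exponents are optimal. The idea is that an opponent can exploit any strategy that is concentrated on few arms. To be within $\Delta$ of the benchmark, a player must therefore find about $\Delta^{-2}$ good arms. Each of these takes about $\rho^{-1}\Delta^{-2}$ rounds to find.

**Theorem 3.7.** [Lower bound] *Let $1/T\le\rho\le1/400$. There is a two-player zero-sum game in which every method, even one that controls both players and sees both rewards, has*
$$\max_i\mathbb ER_{i,T}(\rho)\ge\tfrac1{80}\,T^{3/4}\rho^{-1/4}.$$

*Proof.* Put $q=12\rho$, $\Delta=(\rho T)^{-1/4}/27$ and $\tau=\lfloor1/(40\Delta^2)\rfloor$. Then $\tau\ge1/(80\Delta^2)$. Let $N$ be a large integer.

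For either player, an arm $a$ has three independent components: a quality $f_a\sim\mathrm{Bernoulli}(q)$, a uniform label $j_a\in[N]$, and a uniform sign vector $\xi_a\in\{\pm1\}^N$. Let
$$u_1(a,b)=\tfrac12+\Delta(f_a-f_b)+\tfrac14\xi_a(j_b)\xi_b(j_a),\qquad u_2=1-u_1.$$
Player 1 receives a Bernoulli reward $r$, and player 2 receives $1-r$. All means lie in $[1/8,7/8]$.

Number each player's arms in the order of their first pull. Let $\pi$ and $\pi'$ be the vectors of pull frequencies of players 1 and 2, and write $f(\pi)=\sum_a\pi_af_a$.

*Concentrated play can be exploited.* Except with probability $T^2/N$, each player's first $T$ arms have distinct labels. Assume this, and draw a new arm $a$ for player 1. Then $X=\sum_b\pi'_b\xi_a(j_b)\xi_b(j_a)$ is a Rademacher sum with coefficients $\pi'$, independent of $f_a$.

Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, the Paley–Zygmund inequality and symmetry give $\Pr\{X\ge\|\pi'\|_2/2\}\ge3/32$. So arms of mass at least $3q/32\ge\rho$ have both $f_a=1$ and $X\ge\|\pi'\|_2/2$.

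The same argument applies to player 2, and the two players' payoffs add up to $T$. Hence
$$R_{1,T}(\rho)+R_{2,T}(\rho)\ge T\big(\Phi(\pi)+\Phi(\pi')\big),\tag{7}$$
where $\Phi(\pi)=\Delta(1-f(\pi))+\|\pi\|_2/8\ge0$.

*Good arms are slow to find.* Fix one of player 1's numbered arms $a$. Let $n_a$ be the smaller of $\tau$ and its number of pulls. Put $y_0=\mathbb E[n_a\mid f_a=0]/\tau$ and $y_1=\mathbb E[n_a\mid f_a=1]/\tau$.

Reveal all components of all arms except $f_a$, and stop the interaction at the $\tau$-th pull of $a$. Each pull of $a$ contributes at most $10\Delta^2$ to the relative entropy between the cases $f_a=0$ and $f_a=1$. Other rounds contribute nothing. The chain rule and data processing (as in Garivier et al., 2019) give
$$\mathrm{kl}(y_0,y_1)\le10\Delta^2\tau y_0\le y_0/4,$$
where kl is the binary relative entropy. If $y_1>2y_0$, then $\mathrm{kl}(y_0,y_1)\ge(y_1-y_0)^2/(2y_1)>y_0/4$. So $y_1\le2y_0$.

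Let $U=\sum_af_an_a$. Summing over the arms gives $\mathbb EU\le\frac{2q}{1-q}T\le4qT$. Thus $U\le8qT$ with probability at least $1/2$.

*Combining the two.* The arms of quality 1 with fewer than $\tau$ pulls have total frequency at most $U/T$. There are at most $U/\tau$ other arms of quality 1. By the Cauchy–Schwarz inequality,
$$f(\pi)\le U/T+\sqrt{U/\tau}\,\|\pi\|_2.$$
When $U\le8qT$, we have $U/T\le1/4$ and $\Delta^2U/\tau\le7680\rho T\Delta^4\le1/64$. These give $\Phi(\pi)\ge3\Delta/4$.

Hence $\mathbb E\Phi(\pi)\ge3\Delta/8$, and likewise for $\pi'$. By (7), some player has expected regret at least $3\Delta T/8-O(T^3/N)$. The first term equals $T^{3/4}\rho^{-1/4}/72$, so it suffices to take $N$ large. □

Adding players who affect nobody extends the lower bound to every $m\ge2$.

### 3.2 With quantile fraction not specified

We follow the idea behind the QRM2 algorithm of Roy Chaudhuri and Kalyanakrishnan (2018), and aim at a smaller quantile fraction each time the horizon doubles.

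---

**Algorithm 2** LANES (with quantile fraction not specified)

**Require:** $m$, $\delta$, and a constant $\alpha\in(0,1)$.

**for** $r=1,2,\dots$ **do** run Algorithm 1 afresh, with horizon $2^r$, quantile fraction $2^{-\alpha r}$ and failure probability $2^{-r}\delta$.

---

**Corollary 3.8.** *If all players run Algorithm 2, then with probability at least $1-\delta$, simultaneously for all $i$, $T$ and $\rho\in(0,1)$,*
$$R_{i,T}(\rho)=O_\alpha\Big(\rho^{-1/\alpha}+T^{(3+\alpha)/4}\ln^5(2mT/\delta)\Big).$$

*Proof.* With probability at least $1-\delta$, the conclusion of Theorem 3.2 holds in every phase. A union bound shows that $Q_{\rho_1+\rho_2}(F_1+F_2)\le Q_{\rho_1}(F_1)+Q_{\rho_2}(F_2)$. Also, $Q_\rho$ is non-increasing in $\rho$.

Let $r_0$ be the least positive integer with $\sum_{r\ge r_0}2^{-\alpha r}\le\rho$. The earlier phases contain $O_\alpha(\rho^{-1/\alpha})$ rounds. The bounds of Theorem 3.2 for the later phases, including the unfinished one, add up to the second term. □

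### 3.3 Quantile-regret, equilibrium and conventional regret

Call a distribution $\Pi$ over joint actions an *$(\epsilon,\rho)$-coarse correlated equilibrium* if, for every player $i$,
$$P_i\big\{a:\mathbb E_{x\sim\Pi}u_i(a,x_{-i})>\mathbb E_{x\sim\Pi}u_i(x)+\epsilon\big\}\le\rho.$$

**Corollary 3.9.** *Suppose all players run Algorithm 1 with a suitable horizon $T=\rho^{-1}\epsilon^{-4}\,\mathrm{polylog}(m/(\rho\epsilon\delta))$. Then, in every game, the empirical distribution of play is an $(\epsilon,\rho)$-coarse correlated equilibrium with probability at least $1-\delta$.*

*Proof.* For such $T$, Theorem 3.2 gives $R_{i,T}(\rho)\le\epsilon T$ for all $i$. It remains to note that $P_i\{F>Q_\rho(F)\}\le\rho$ for every $F$. □

Conventional regret is defined by replacing $Q_\rho$ in (1) with the supremum. It can be controlled under a game version of the reservoir condition of Wang et al. (2008).

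**Corollary 3.10.** *Let $c,\beta>0$. Suppose that for every $i$, every finite average $F$ of functions $u_i(\cdot,x_{-i})$, and every $\epsilon\in(0,1]$, we have $P_i\{F\ge\sup F-\epsilon\}\ge c\epsilon^\beta$. If all players run Algorithm 1 with $\rho=T^{-\beta/(\beta+4)}$, then with probability at least $1-\delta$, every player has conventional regret*
$$O_{c,\beta}\big(T^{(\beta+3)/(\beta+4)}\ln^5(2mT/\delta)\big).$$

*Proof.* The condition implies that conventional regret exceeds $R_{i,T}(\rho)$ by at most $T(\rho/c)^{1/\beta}$. Now apply Theorem 3.2. □

## 4 CONCLUSION

Players who can only sample their arms, and who see only their own rewards, can minimise quantile-regret in any game. For $m\ge2$ and $1/T\le\rho\le1/400$, the optimal rate is $T^{3/4}\rho^{-1/4}$, up to factors polylogarithmic in $m$ and $T$. Unlike in finite games, this cannot be obtained from a guarantee against arbitrary opponents. Our players obtain it by limiting what they learn about each other's samples.

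Several questions remain. We have not optimised the logarithmic factors, and we do not claim that the trade-off in Corollary 3.8 is optimal. LANES also needs a common clock and assumes that everyone follows it. Proposition 3.1 shows that some assumption about the other players is necessary, and it would be useful to know how many non-conforming players can be tolerated.
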